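# A Short Convergence Proof of Projection and Contraction Methods for Continuous Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that He's projection and contraction methods are well defined, contract, and converge for every solvable variational inequality with a closed convex feasible set and a continuous monotone mapping on $R^n$. The contraction inequality is obtained in the standard way. The rest is shortened by counting each rejected trial of the linesearch as a step that does not move. One limit argument then gives both the convergence of the iterates and the termination of the linesearch. No lower bound on a steplength is needed, and two examples show that the lower bounds asserted in the original paper can fail.

**Key Words.** Variational inequality, Monotone mapping, Projection and contraction, Linesearch, Null step.

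**AMS Classification.** 90C33, 65K15, 47J20.

## 1. Introduction

Let $\Omega\subset R^n$ be closed and convex, and let $F:R^n\to R^n$ be continuous. We consider the problem of finding

$$u^*\in\Omega \quad\text{with}\quad (y-u^*)^TF(u^*)\ge 0,\qquad \forall y\in\Omega. \tag{1}$$

Our standing assumptions are that the set $\Omega^*$ of solutions is nonempty and that $F$ is monotone:

$$(x-y)^T[F(x)-F(y)]\ge 0,\qquad \forall x,y\in R^n. \tag{2}$$

He [3] proposed a class of projection and contraction (PC) methods for this problem. His main result is a contraction inequality [3, Theorem 1 and Corollary 1], from which he concludes that the methods converge globally. That conclusion is only sketched in [3], by way of lower bounds on two steplengths. Convergence theorems for methods of this type under continuity alone are due to Solodov and Tseng [6] and Sun [7].

The purpose of this paper is a simpler proof of the whole result: contraction, termination of the linesearch, and convergence. It covers every starting point and every choice of parameters allowed in [3]. Sections 2 and 3 contain the proof. Section 4 says which ideas are borrowed and which of the usual steps have been removed.

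We write $\|\cdot\|$ for the Euclidean norm and $P_\Omega$ for the Euclidean projection onto $\Omega$. A symmetric positive definite matrix $G$ is fixed, and $\|x\|_G^2=x^TGx$.

## 2. Some Elementary Inequalities

We use two facts about the projection: it is continuous, and

$$(y-P_\Omega(z))^T(P_\Omega(z)-z)\ge 0,\qquad \forall z\in R^n,\quad \forall y\in\Omega. \tag{3}$$

A *trial* is a pair $(u,\beta)$ with $u\in R^n$ and $\beta>0$. It determines the vectors

$$v=P_\Omega[u-\beta F(u)],\qquad e=u-v,\qquad d=e-\beta F(u)+\beta F(v). \tag{4}$$

With $z=u-\beta F(u)$, inequality (3) reads

$$(y-v)^T[F(u)-e/\beta]\ge 0,\qquad \forall y\in\Omega. \tag{5}$$

In particular, $e=0$ implies $u\in\Omega^*$. For any $u^*\in\Omega^*$, applying (5), (2), and (1) in this order gives

$$(v-u^*)^Td\ \ge\ \beta(v-u^*)^TF(v)\ \ge\ \beta(v-u^*)^TF(u^*)\ \ge\ 0. \tag{6}$$

Fix $\delta\in(0,1)$. A trial is *accepted* if

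$$e^Td\ge\delta\|e\|^2, \tag{7}$$

and *rejected* otherwise. By (4), rejection means that $(1-\delta)\|e\|^2<\beta e^T[F(u)-F(v)]$. Hence, by the Cauchy–Schwarz inequality, every rejected trial satisfies

$$(1-\delta)\,\|e\|/\beta<\|F(u)-F(v)\|. \tag{8}$$

## 3. The Methods and Their Convergence

We state the methods with an index that counts all trials, whether accepted or rejected.

**PC Methods (one trial per step).**

Choose $\gamma\in(0,2)$, $\alpha,\delta\in(0,1)$, $\beta_0>0$, and $u_0\in R^n$. For $j=0,1,\ldots$, stop if $u_j\in\Omega^*$. Otherwise compute $v_j,e_j,d_j$ from $(u_j,\beta_j)$ by (4).

If the trial is rejected, take the *null step*

$$u_{j+1}=u_j,\qquad \beta_{j+1}=\alpha\beta_j. \tag{9}$$

If the trial is accepted, set

$$u_{j+1}=u_j-\gamma\rho_jg_j,\qquad \beta_{j+1}=\beta_j, \tag{10}$$

where

$$g_j=G^{-1}d_j,\qquad \rho_j=\frac{e_j^Td_j}{\|g_j\|_G^2}. \tag{11}$$

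Since $u_j\notin\Omega^*$, we have $e_j\ne0$. At an accepted trial, (7) therefore gives $d_j\neq0$ and $\rho_j>0$, so every step is defined.

This is exactly the method with Armijo's linesearch in [3]. A run of null steps is its while-loop, and its iterates are $u_0$ and the points produced by (10). We do not assume that such a run ends.

**Theorem 1.** *Under the assumptions of Section 1, every accepted trial satisfies, for all $u^*\in\Omega^*$,*

$$\begin{aligned}\|u_{j+1}-u^*\|_G^2&\le\|u_j-u^*\|_G^2-\gamma(2-\gamma)\rho_j\,e_j^Td_j\\&\le\|u_j-u^*\|_G^2-\gamma(2-\gamma)\delta\rho_j\|e_j\|^2.\end{aligned} \tag{12}$$

*Proof.* By (10) and (11),

$$\|u_{j+1}-u^*\|_G^2=\|u_j-u^*\|_G^2-2\gamma\rho_j(u_j-u^*)^Td_j+\gamma^2\rho_j\,e_j^Td_j.$$

Inequality (6) says that $(u_j-u^*)^Td_j\ge e_j^Td_j$. This gives the first line of (12), and (7) gives the second. □

**Theorem 2.** *Under the assumptions of Section 1, every linesearch is finite, and the method either stops at a solution or converges to one. In particular, the $G$-distance from the iterates to $\Omega^*$ tends monotonically to zero.*

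*Proof.* By (9) and (12), $\|u_j-u^*\|_G$ is nonincreasing for each $u^*\in\Omega^*$. Suppose that the method does not stop. The pairs $(u_j,\beta_j)$ are bounded, and by continuity so are $F(u_j)$, $v_j$, $F(v_j)$, and $d_j$. We claim that

$$e_j/\beta_j\to0\quad\text{along a subsequence.} \tag{13}$$

If only finitely many trials are rejected, then $\beta_j$ is eventually constant, and (12) forces $\rho_je_j^Td_j\to0$. Thus (13) holds, because for large $j$

$$\delta^2\|e_j\|^4\le(e_j^Td_j)^2=(\rho_je_j^Td_j)\,\|G^{-1}d_j\|_G^2\to0.$$

If infinitely many trials are rejected, then $\beta_j\to0$, and we use (8) twice along the rejected trials. Its right-hand side is bounded, so $u_j-v_j=e_j\to0$. Since $F$ is uniformly continuous on bounded sets, that right-hand side then tends to zero. This gives (13) again.

Refine the subsequence in (13) so that $u_j\to\bar u$ along it. As $\beta_j\le\beta_0$, we also have $v_j=u_j-e_j\to\bar u$ along it, and so $\bar u\in\Omega$. Passing to the limit in (5) yields

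$$(y-\bar u)^TF(\bar u)\ge0,\qquad\forall y\in\Omega,$$

that is, $\bar u\in\Omega^*$. The sequence $\|u_j-\bar u\|_G$ is therefore nonincreasing, and it has a subsequence tending to zero. Hence the whole sequence $u_j$ converges to $\bar u$.

Finally, an endless linesearch would make $u_j$ eventually constant, and thus equal to $\bar u\in\Omega^*$. The method would then have stopped. □

The first method in [3] uses $\beta=1$ and no linesearch. It assumes in addition that

$$(x-y)^T[F(x)-F(y)]\le(1-\delta)\|x-y\|^2,\qquad\forall x,y\in R^n. \tag{14}$$

**Corollary 1.** *If (14) also holds, the PC method with $\beta=1$ and no linesearch satisfies (12) at every step, and it either stops at a solution or converges to one.*

*Proof.* Take $\beta_0=1$. By (14) with $x=u_j$ and $y=v_j$, every trial is accepted. Theorems 1 and 2 apply. □

## 4. Relationship to Some Existing Proofs

Inequality (12) contains Theorem 1 and Corollary 1 of [3]. We claim no novelty for its derivation. The chain (6) uses the same three facts that He adds together. It expresses the familiar observation that (10) is a relaxed projection onto a halfspace containing $\Omega^*$; see Solodov and Svaiter [5] and Giselsson [2]. The simplification lies in the passage from (12) to a well-defined, convergent method.

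For a Lipschitz mapping, this passage is made by bounding the steplength from below, as in [2, Proposition 7]. For a merely continuous mapping, convergence of this and related methods is also known [4], [6]–[8]. The customary analysis indexes only the accepted trials. It must then prove in advance that the linesearch terminates, and later transfer information from the rejected values of $\beta$ to the accepted ones.

For example, Johnstone and Eckstein, who treat projective splitting, prove termination separately in [4, Lemma 3]. In the proof of their Theorem 1 they return to the linesearch and derive an $\epsilon$-dependent lower bound on the accepted parameter. Another common tool for comparing different values of $\beta$ is the lemma of Gafni and Bertsekas [1] that, for fixed $u$, the ratio $\|e\|/\beta$ is nonincreasing in $\beta$.

The closest argument we know is that of Wang, Liu, and Yang [9], for Tseng's method with a self-adaptive steplength. They obtain (13) from an inequality like (8) at the indices where the steplength decreases [9, Lemma 4.3]. They also pass to the limit in the scaled projection inequality [9, Lemma 4.4]. These steps, and the division into two cases, are thus not new. Their method has no linesearch and moves at those indices too, so they need a further argument with summable errors to control the distance to a solution [9, Lemma 4.2].

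Our contribution is to apply this reasoning to the sequence of all trials of He's method. The device of null steps is borrowed from bundle and trust-region methods. A rejected trial is then itself a term of a sequence whose distance to each solution never increases, so the limit can be taken directly along rejected trials. This removes three pieces of work:

- There is no separate termination lemma, because an endless linesearch is one instance of infinitely many rejections.
- Residuals for different values of $\beta$ are never compared.
- No lower estimate for $\beta_j$ or $\rho_j$ is derived, not even a local one.

This is the sense in which the proof is simpler. Our step-by-step comparison is with [2]–[4] and [9]; we cite [6]–[8] for the priority of the convergence results.

The last of the three points also repairs the argument in [3]. That paper asserts without proof that the linesearch parameters stay above a positive constant. For the method without linesearch, it asserts that under (14) the same is true of $\rho_j$, and hence that for some $\tau>0$

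$$\|u_{j+1}-u^*\|_G^2\le\|u_j-u^*\|_G^2-\tau\|e_j\|^2,\qquad\forall j. \tag{15}$$

These assertions are correct if $F$ has a Lipschitz constant $L>0$ on a set containing all $u_j$ and $v_j$. Indeed, (8) gives $\beta_j\ge\min\{\beta_0,\alpha(1-\delta)/L\}$. Moreover, $\|d_j\|\le(1+\beta_0L)\|e_j\|$, so (7) gives $\rho_j\ge\delta\lambda_{\min}(G)/(1+\beta_0L)^2$. Under the hypotheses of [3] alone they can fail, which is why they are absent from our theorems. The following examples are not needed for the proof.

**Example 1 ($\beta_j$ may tend to zero).** Let $\Omega=R$, $F(u)=u^{1/3}$, $G=1$, $\gamma=1$, and $u_0>0$. Then $\Omega^*=\{0\}$, $e=\beta F(u)$, and $d=\beta F(v)$. An accepted trial with $u>0$ satisfies $F(v)\ge\delta F(u)>0$. Thus $v=u-\beta u^{1/3}>0$, that is, $\beta<u^{2/3}$, and the next point is $u-e=v$. All $u_j$ are therefore positive. By Theorem 2, infinitely many trials are accepted and $u_j\to0$. Hence $\beta_j\to0$.

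**Example 2 (inequality (15) may fail under (14)).** Let $\Omega=R^2$, let $S$ be the rotation through a right angle, and define the continuous mapping

$$F(u)=\tfrac14u+\tfrac12(\ln\|u\|)\,Su\quad(u\ne0),\qquad F(0)=0.$$

For $u\ne0$ and $w\in R^2$, let $a,b$ be the coordinates of $w$ in the orthonormal basis $u/\|u\|$, $Su/\|u\|$. Then

$$w^TF'(u)w=\tfrac14(a^2+b^2)+\tfrac12ab=\tfrac14(a+b)^2\in\left[0,\tfrac12\|w\|^2\right].$$

Integration gives (2), and (14) with $\delta=\frac12$, whenever the segment from $x$ to $y$ misses the origin. Continuity extends both to all $x,y$. Furthermore,

$$\|F(u)\|^2=\left(\tfrac1{16}+\tfrac14\ln^2\|u\|\right)\|u\|^2,\qquad u\ne0, \tag{16}$$

so $\Omega^*=\{0\}$.

Run the method without linesearch with $G=I$, $\gamma=\frac12$, and $u_0\ne0$. By (6),

$$\|u_{j+1}-u_j\|=\frac{e_j^Td_j}{2\|d_j\|}\le\frac{u_j^Td_j}{2\|d_j\|}\le\tfrac12\|u_j\|.$$

Thus no $u_j$ is zero, while $u_j\to0$ by Corollary 1. Since $e_j=F(u_j)$, inequality (15) would imply $\tau\|F(u_j)\|^2\le\|u_j\|^2$ for all $j$, which contradicts (16). So (15) fails for every $\tau>0$, and (12) shows that $\inf_j\rho_j=0$.

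## References

1. Gafni, E. M., Bertsekas, D. P. (1984), Two-metric projection methods for constrained optimization, SIAM Journal on Control and Optimization, 22:936–964.
2. Giselsson, P. (2019), Nonlinear forward-backward splitting with projection correction, arXiv:1908.07449.
3. He, B. S. (1997), A class of projection and contraction methods for monotone variational inequalities, Applied Mathematics and Optimization, 35:69–76.
4. Johnstone, P. R., Eckstein, J. (2018), Projective splitting with forward steps only requires continuity, arXiv:1809.07180.
5. Solodov, M. V., Svaiter, B. F. (1999), A hybrid projection-proximal point algorithm, Journal of Convex Analysis, 6:59–70.
6. Solodov, M. V., Tseng, P. (1996), Modified projection-type methods for monotone variational inequalities, SIAM Journal on Control and Optimization, 34:1814–1830.
7. Sun, D. (1996), A class of iterative methods for solving nonlinear projection equations, Journal of Optimization Theory and Applications, 91:123–140.
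8. Tseng, P. (2000), A modified forward-backward splitting method for maximal monotone mappings, SIAM Journal on Control and Optimization, 38:431–446.
9. Wang, M., Liu, H., Yang, J. (2025), Convergence analysis of the self-adaptive projection method for variational inequalities with non-Lipschitz continuous operators, arXiv:2506.07349.
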